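\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Undecidability of Linear-Quadratic Control with\\ Multiplicative Noise and Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear-quadratic (LQ) control with multiplicative noise is solved by a Riccati equation when the state is observed, and policy gradient then converges globally, with or without entropy regularization. This paper shows that no such theory exists when only an output is observed. First, for linear systems of a fixed dimension with Gaussian noise and a scalar output, it is undecidable whether a stabilizing policy exists and whether the optimal cost is finite. No algorithm can even distinguish systems in which a periodic linear gain keeps all moments bounded from systems in which every nonlinear, randomized, history-dependent policy diverges exponentially almost surely. Second, when the system is open-loop stable and its data are polynomially bounded, approximating the optimal cost within any polynomial factor is NP-hard. Deciding mean-square stabilizability by a time-invariant linear controller is also NP-hard. Third, six-state systems can have arbitrarily suboptimal local minima that persist for linear controllers of every order.
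\end{abstract}

\section{Introduction}
Reinforcement learning (RL) and optimal control both seek feedback policies that minimize a long-run cost. The LQ problem is the main test case shared by the two fields, because its exact solution provides a standard against which algorithms can be measured. Multiplicative noise, which models random fluctuation of the system parameters, preserves this feature. If the state is observed, the optimal policy is linear and is determined by a generalized Riccati equation \cite{Wonham1967,DeKoning1982}.

Policy gradient methods find this policy although the objective is non-convex. Fazel et al.\ \cite{Fazel2018} proved this for deterministic dynamics, Gravell et al.\ \cite{Gravell2021} for multiplicative noise, and Guo et al.\ \cite{Guo2023} for entropy-regularized costs. Diaz, Li and Zhang \cite{Diaz2025}, whose paper is the starting point of the present one, combine multiplicative noise and entropy regularization for a scalar state and a vector control. Their analysis has three parts: a Riccati formula for the optimum, a gradient domination inequality, and convergence at a linear rate from an admissible initial policy. In all these works the policy sees the whole state.

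In practice a controller usually sees only an output. With additive noise the problem remains tractable by the separation principle, and Zheng and Tang \cite{Zheng2026} recently proved that full-order linear-quadratic-Gaussian control has no spurious local minima. With multiplicative noise the separation principle fails, and the problem has resisted solution for decades. Bernstein and Haddad \cite{Bernstein1987} and De Koning \cite{DeKoning1992} derived coupled Riccati and Lyapunov equations for the best linear compensator. Todorov \cite{Todorov2005} and Gravell et al.\ \cite{Gravell2022} proposed iterations for equations of this kind. Less is known about unrestricted policies. Ding et al.\ \cite{Ding2019} showed that a scalar system observed through multiplicative noise cannot be stabilized by any policy if it grows fast enough. It is natural to ask whether some better equation or algorithm solves the general problem, perhaps helped by the smoothing effect of entropy \cite{Ahmed2019}.

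The known hardness results in control do not answer this question. Some restrict the controller to be static or decentralized \cite{Blondel1997,Papadimitriou1986}. Others concern hybrid dynamics \cite{Blondel1999}, non-convex input sets \cite{Fijalkow2019}, or partially observed Markov decision processes with arbitrary transition matrices \cite{Madani2003}. In our problem the dynamics are linear, the input is unconstrained and enters additively, the noise is Gaussian, and there is a single controller with perfect recall. To our knowledge, no undecidability or NP-hardness result was known in this setting.

We prove three results, one against each part of the state-feedback theory.
\begin{enumerate}
\item \emph{There is no Riccati formula.} Stabilizability and finiteness of the optimal cost are undecidable, in fixed dimension and with one output (Theorem \ref{thm: undecidable}).
\item \emph{An admissible initial policy does not make the problem tractable.} The optimal cost of an open-loop stable system is NP-hard to approximate within any polynomial factor (Theorem \ref{thm: np}).
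\item \emph{There is no gradient domination.} Arbitrarily poor local minima exist, and raising the controller order does not remove them (Theorem \ref{thm: landscape}).
\end{enumerate}
All three come from one mechanism. If two signals are multiplied by independent noises and only their sum is measured, the controller can recover both only when one of them is zero. It is therefore forced to route its input through a single channel, which is a discrete choice. In Section \ref{section: undecidable} these choices select the factors of a matrix product. We borrow Paterson's encoding of the Post correspondence problem by matrices \cite{Paterson1970}. We also borrow from Tsitsiklis and Blondel \cite{Tsitsiklis1997} the use of integrality to turn the vanishing of a product into a gap in growth rates. The new step is to impose the switching on an arbitrary policy, including one that follows the rules only approximately.

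Section \ref{section: formulation} states the problem. Sections \ref{section: undecidable}, \ref{section: np} and \ref{section: landscape} establish the three results in turn. Theorems are proved in the main text and lemmas in the Appendix.

\section{Formulation}\label{section: formulation}
In this section we define the system, the policies and the cost, and record two facts used throughout. We write $|z|$ for the Euclidean norm of a vector and $\|Z\|$ for the spectral norm of a matrix.

A \emph{plant} is a system
\begin{equation}\label{eq: state}
x_{t+1}=Ax_t+Bu_t+\sum_{i=1}^q w_t^iC_ix_t+d_t,\qquad y_t=Fx_t+e_t,
\end{equation}
with state $x_t\in\R^n$, input $u_t\in\R^m$ and output $y_t\in\R^p$. The variables
\[
x_0\sim\cN(0,W),\qquad d_t\sim\cN(0,W),\qquad e_t\sim\cN(0,I),\qquad w_t^i\sim\cN(0,1)
\]
are independent, and $W\succ0$. All matrices are known to the controller. Our results are negative, so they also apply to any larger model, such as one that allows control-dependent noise.

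A \emph{policy} $\pi$ is a sequence of Borel probability kernels, and $u_t$ is drawn from
\[
\pi_t=\pi_t(\cdot\mid y_0,\dots,y_t,u_0,\dots,u_{t-1}).
\]
It is \emph{stabilizing} if $\sup_t\E|x_t|^2<\infty$. Fix a discount factor $\gamma\in(0,1)$ and a temperature $\tau>0$. For $Q\succ0$, the cost is
\begin{equation}\label{eq: cost}
f(\pi)=\E\sum_{t=0}^\infty\gamma^t\big(x_t^\top Qx_t+\mathcal R(\pi_t)\big),\qquad
\mathcal R(\pi_t)=\tau\,\mathrm{KL}\big(\pi_t\,\big\|\,\cN(0,\tfrac\tau2I)\big),
\end{equation}
and $f^*=\inf_\pi f(\pi)$. Up to an additive constant, $\mathcal R(\pi_t)$ equals $\int|u|^2\pi_t(du)-\tau\mathcal H(\pi_t)$, where $\mathcal H$ is the entropy. Thus \eqref{eq: cost} is the objective of \cite{Diaz2025} with unit input weight, shifted so that every term is nonnegative. The unregularized problem corresponds to $\tau=0$ and $\mathcal R(\pi_t)=\int|u|^2\pi_t(du)$. All our proofs cover it on setting the action covariances to zero.

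For a periodic sequence of gains $K=(K_t)$ in $\R^{m\times p}$, let $\pi_K$ be the policy $u_t\sim\cN(K_ty_t,\frac\tau2I)$, for which $\mathcal R(\pi_t)=|K_ty_t|^2$. We call $K$ \emph{deadbeat} if, for some $T$, the product of any $T$ consecutive closed-loop matrices
\[
\Phi_t=A+BK_tF+\sum_i w_t^iC_i
\]
vanishes for all values of the multiplicative noise.

\begin{lemma}[Deadbeat gains]\label{lemma: deadbeat}
If $K$ is deadbeat, then $\sup_t\E|x_t|^k<\infty$ under $\pi_K$ for every $k\ge1$, and $f(\pi_K)<\infty$.
\end{lemma}

Let $\cF_t$ be the $\sigma$-field generated by $x_0$, $(w_s,d_s)_{s<t}$ and $(e_s,u_s)_{s\le t}$. The next lemma describes the uncertainty that no policy can remove.

\begin{lemma}[Conditional law of the state]\label{lemma: conditional}
Let $\Gamma_t=W+\sum_iC_ix_tx_t^\top C_i^\top$. Under any policy, the conditional law of $x_{t+1}$ given $\cF_t$, $y_{t+1}$, $u_{t+1}$ and $d_{t+1}$ is Gaussian with covariance
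\[
\Gamma_t-\Gamma_tF^\top(I+F\Gamma_tF^\top)^{-1}F\Gamma_t .
\]
This remains true if the policy may also use $x_0,\dots,x_t$ when choosing $u_{t+1}$.
\end{lemma}

The lower bounds of Sections \ref{section: undecidable} and \ref{section: np} use the information pattern only through this lemma. They therefore hold even if the full state is revealed with a delay of one step.

\section{Undecidability of Stabilization and of Finite Cost}\label{section: undecidable}

An \emph{instance} consists of five pairs $(\alpha_j,\beta_j)$ of words over $\{1,2\}$. We call it \emph{solvable} if
\[
\alpha_1\alpha_{j_1}\cdots\alpha_{j_k}=\beta_1\beta_{j_1}\cdots\beta_{j_k}
\quad\text{for some }k\ge0\text{ and }j_1,\dots,j_k\in\{1,\dots,5\}.
\]
Neary \cite{Neary2015} proved that the Post correspondence problem for five pairs is undecidable. That problem asks the same question without prescribing the first pair. Since each pair can be tried in the first position, solvability is undecidable too.

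Let $[\alpha]$ be the integer with base-three expansion $\alpha$, the empty word having value $0$. Following \cite{Paterson1970}, define
\[
v=\begin{pmatrix}1\\ {[\alpha_1]}\\ {[\beta_1]}\end{pmatrix},\qquad
M_j=\begin{pmatrix}1&0&0\\ {[\alpha_j]}&3^{\mathrm{len}(\alpha_j)}&0\\ {[\beta_j]}&0&3^{\mathrm{len}(\beta_j)}\end{pmatrix}\ \ (1\le j\le5),\qquad
M_6=v\begin{pmatrix}0&1&-1\end{pmatrix},
\]
and $M_0=I$. Let $\mu$ be an integer upper bound for $|v|$ and all $\|M_j\|$. Let $\ell^*$ be the least number of factors in a product of $M_1,\dots,M_6$ that maps $v$ to zero, with $\ell^*=\infty$ if there is no such product.

\begin{lemma}[Matrix form of an instance]\label{lemma: pcp}
The instance is solvable if and only if $\ell^*<\infty$. In that case there are $j_1,\dots,j_\ell\in\{1,\dots,6\}$ such that $M_{j_\ell}\cdots M_{j_1}v=0$ and $M_{j_i}\cdots M_{j_1}v$ has first coordinate $1$ for $0\le i<\ell$.
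\end{lemma}

We now build the plant. Its state and input are
\begin{align*}
x&=(z,g,r),& z&=(z^0,\dots,z^6)\in\R^{21},& g&=(g^1,\dots,g^6)\in\R^{18},& r&\in\R^{24},\\
u&=(\hat z,a),& \hat z&\in\R^{21},& a&=(a^1,\dots,a^6)\in\R^{18},&&
\end{align*}
where each $z^j,g^j,a^j$ lies in $\R^3$. The multiplicative noises are $w_t^1,\dots,w_t^6$ and the $24$ coordinates of a vector $\tilde w_t$. Take $W=Q=I$ and a positive integer $\Lambda$. Omitting the additive noises $d_t$ and $e_t$ from the display, the equations are
\begin{equation}\label{eq: plant}
\begin{aligned}
g^j_{t+1}&=a_t^j\quad(1\le j\le6),&
r_{t+1}&=\Big(z_t-\hat z_t,\ \ \sum_{j=1}^6a_t^j-\sum_{j=0}^6M_jz_t^j\Big),\\
z^j_{t+1}&=\Lambda w_t^jg_t^j\quad(1\le j\le6),\qquad&
z^0_{t+1}&=\Lambda(\tilde w_t^\top r_t)\,v,\\
y_t&=\sum_{j=0}^6(z_t^j)_1 .&&
\end{aligned}
\end{equation}
This has the form \eqref{eq: state} with $(n,m,p,q)=(63,39,1,30)$.

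The residual $r$ records violations of two rules. The controller must reproduce $z$ from the scalar $y$, which requires that only one block of $z$ be active. It must also pass $\sum_jM_jz^j$ on, to a block of its choice. Obeying both rules multiplies the current vector by one of the matrices $M_j$. Any violation returns in block $0$ as a multiple of the starting vector $v$.

\begin{lemma}[Solvable instances]\label{lemma: yes}
If the instance is solvable, then \eqref{eq: plant} has a deadbeat periodic gain for every $\Lambda$.
\end{lemma}

For the converse, fix any policy and restore the additive noises. Put $\rho_t=|r_t|$, which is positive almost surely, and define
\[
g_t^0=\rho_tv,\qquad \omega_t^0=\tilde w_t^\top r_t/\rho_t,\qquad \omega_t^j=w_t^j\quad(1\le j\le6).
\]
Given $\cF_t$, the variables $\omega_t^0,\dots,\omega_t^6$ are independent standard Gaussians. For all $0\le j\le6$, the block $z_{t+1}^j$ equals $\Lambda\omega_t^jg_t^j$ plus additive noise.

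Let $G_t\ge s_t$ be the two largest of the seven numbers $|g_t^0|,\dots,|g_t^6|$, counted with multiplicity. Let $j_t$ be the least index at which $G_t$ is attained. Set
\begin{equation}\label{eq: theta}
h_t=\sum_{j=0}^6g_t^j,\qquad
\Theta_t=\max\Big\{\max_j|\omega_t^j|,\ \max_j\frac1{|\omega_t^j|},\ |d_t|,\ |d_{t+1}|,\ \frac{\max(1,\Lambda s_t)}{\rho_{t+2}}\Big\}.
\end{equation}
Then $\Theta_t\ge1$, and $\Theta_t$ is $\cF_{t+2}$-measurable. The following bound is uniform in the instance, in $\Lambda$ and in the policy. In particular, the residual is rarely much smaller than the second largest block.

\begin{lemma}[Moment bound for $\Theta_t$]\label{lemma: theta}
For every $t$, $\E[\Theta_t^{1/2}\mid\cF_t]\le12$.
\end{lemma}

The rest of the analysis is pathwise. Over two steps, $h_t$ is multiplied by one of the matrices $M_j$, up to a scalar factor and an error controlled by the residual. Moreover, the residual is amplified as long as block $0$ is not the largest.

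\begin{lemma}[Two-step estimates]\label{lemma: two step}
Let $j=j_t$.

(i) If $j\ne0$, then $\Lambda\rho_t\le\Theta_t\rho_{t+2}$.

(ii) For both $\zeta=g_t^j$ and $\zeta=h_t$,
\[
|h_{t+2}-\Lambda\omega_t^jM_j\zeta|\le28\mu\,\Theta_t^2\rho_{t+2}.
\]
\end{lemma}

A tiny violation can change a long matrix product enough to make it vanish. By (i), however, the residual created by that violation survives until the product is finished. This leads to the key estimate.

\begin{lemma}[Pathwise growth]\label{lemma: growth}
For all integers $t\ge0$ and $0\le k\le\ell^*$, almost surely,
\[
|x_{t+2k}|\ge\frac{\rho_t}{\mu}\prod_{i=0}^{k-1}\frac{\Lambda}{58\mu^2\,\Theta_{t+2i}^3}.
\]
\end{lemma}

These lemmas yield the main theorem.

\begin{theorem}[Undecidability]\label{thm: undecidable}
From an instance and an integer $\lambda\ge1$ one can compute a plant with integer matrices, $W=Q=I$ and $(n,m,p,q)=(63,39,1,30)$, with the following properties.

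(i) If the instance is solvable, the plant has a deadbeat periodic gain $K$. Under $\pi_K$, every moment of the state is bounded in time and the cost is finite.

(ii) If the instance is not solvable, then $\lambda^{-t}|x_t|\to\infty$ almost surely under every policy.

Consequently, no algorithm decides whether a plant of this size has a stabilizing policy. For each fixed $\gamma$ and $\tau$, no algorithm decides whether $f^*<\infty$. The same holds over any class of policies that contains all $\pi_K$ with $K$ periodic.
\end{theorem}

\begin{proof}
Take the plant \eqref{eq: plant} with
\[
\Lambda=58\mu^2\cdot24^6\cdot(2\lambda)^2 .
\]
Part (i) follows from Lemmas \ref{lemma: yes} and \ref{lemma: deadbeat}.

For (ii), fix a policy and $t\in\{0,1\}$. Lemma \ref{lemma: theta} and successive conditioning give $\E\prod_{i<k}\Theta_{t+2i}^{1/2}\le12^k$. By Markov's inequality, $\prod_{i<k}\Theta_{t+2i}\le24^{2k}$ with probability at least $1-2^{-k}$. Lemma \ref{lemma: growth} then gives
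\begin{equation}\label{eq: growth}
\mathbb P\Big(|x_{t+2k}|\ge\frac{\rho_t}{\mu}(2\lambda)^{2k}\Big)\ge1-2^{-k}\qquad(0\le k\le\ell^*).
\end{equation}
If the instance is not solvable, then $\ell^*=\infty$ by Lemma \ref{lemma: pcp}. By the Borel--Cantelli lemma, almost surely the event in \eqref{eq: growth} occurs for all large $k$, for both values of $t$. Since $\rho_0,\rho_1>0$ almost surely, (ii) follows.

Now choose $\lambda$ with $\gamma\lambda^2\ge1$. In case (ii), Fatou's lemma shows that no policy is stabilizing. Also $\sum_t\gamma^t|x_t|^2=\infty$ almost surely, so $f^*=\infty$. An algorithm for either question would therefore decide solvability.
\end{proof}

Feasibility of a finite system of polynomial equations and inequalities with rational coefficients is decidable \cite{Tarski1951}. Hence no such system characterizes stabilizability of \eqref{eq: state}. This rules out coupled algebraic Riccati equations as well as linear or bilinear matrix inequalities. The proof also shows that a finite optimal cost can be uncomputably large.

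\begin{corollary}[No computable bound on the optimal cost]
Fix $\gamma$ and $\tau$. No total computable function of the plant data bounds $f^*$ on all integer plants of the above size that have a deadbeat periodic gain.
\end{corollary}

\begin{proof}
Let $\gamma\lambda^2\ge1$ and $2\le\ell^*<\infty$, and apply \eqref{eq: growth} with $t=0$ and $k=\ell^*$. Since $r_0$ is a standard Gaussian vector in $\R^{24}$, we have $\mathbb P(\rho_0\ge1)\ge3/4$. Hence every policy satisfies
\[
f(\pi)\ge\gamma^{2k}\,\E|x_{2k}|^2\ge\frac{\gamma^{2k}(2\lambda)^{4k}}{2\mu^2}\ge\frac{16^{\ell^*}}{2\mu^2}.
\]
A computable bound on $f^*$ would give a computable bound on $\ell^*$ for solvable instances. A finite search would then decide solvability.
\end{proof}

\section{NP-Hardness from an Admissible Initial Policy}\label{section: np}

Convergence theorems for policy gradient usually assume that a policy of finite cost is given, and they optimize over time-invariant policies. In this section we show that the problem remains hard under both conventions.

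We reduce from 3-SAT \cite{Karp1972}. Take a formula with $N$ clauses, each containing three occurrences of literals. A \emph{conflict} is a pair $(a,b)$ of occurrences in which $a$ is a variable and $b$ is its negation. The formula is satisfiable exactly when one occurrence can be selected from each clause without selecting both members of a conflict.

The plant has a scalar state $\xi$, a state $g^a$ for each occurrence, and states $z^{ab},\bar z^{ab},r^{ab}$ for each conflict. It depends on a parameter $\theta\ge0$. Again omitting additive noises, the equations are
\begin{equation}\label{eq: sat}
\begin{aligned}
&\xi_{t+1}=\theta\sum_{(a,b)}\tilde w_t^{ab}r_t^{ab},\qquad y_t^0=\xi_t,\\
&g^a_{t+1}=u_t^a,\qquad g^{a'}_{t+1}=u_t^{a'},\qquad g^{a''}_{t+1}=\xi_t-u_t^a-u_t^{a'}
&&\text{for each clause }(a,a',a''),\\
&z^{ab}_{t+1}=w_t^{ab}g_t^a,\qquad \bar z^{ab}_{t+1}=\bar w_t^{ab}g_t^b
&&\text{for each conflict }(a,b),\\
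&y_t^{ab}=z_t^{ab}+\bar z_t^{ab},\qquad r^{ab}_{t+1}=z_t^{ab}-u_t^{ab}
&&\text{for each conflict }(a,b).
\end{aligned}
\end{equation}
The matrices $W$ and $Q$ are diagonal. The entry of $W$ at $\xi$ and the entries of $Q$ at the $r^{ab}$ equal $L\ge12N$, and all other diagonal entries equal $1$. We write $r_t$ for the vector $(r_t^{ab})$.

Each clause must distribute the large signal $\xi$ among its three occurrences. If both members of a conflict receive a substantial share, the controller cannot cancel $z^{ab}$.

\begin{lemma}[Satisfiable formulas]\label{lemma: sat}
If the formula is satisfiable, then \eqref{eq: sat} has a constant gain $K$ that is deadbeat for every $\theta$. For $\theta=0$ it satisfies $f(\pi_K)\le c\,nL$, where $c$ is an integer depending only on $\gamma$ and $\tau$.
\end{lemma}

\begin{lemma}[Unsatisfiable formulas]\label{lemma: unsat}
If the formula is unsatisfiable, then $\E|r_{t+3}|^2\ge\E\xi_t^2/72$ for every policy and every $t\ge0$.
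\end{lemma}

\begin{theorem}[NP-hardness]\label{thm: np}
Fix $\gamma$, $\tau$ and an integer $\kappa\ge1$.

(i) It is NP-hard to distinguish plants that have a constant deadbeat gain from plants in which $\E|x_t|^2$ grows at least exponentially under every policy.

(ii) Given a plant and a number $J>0$, it is NP-hard to distinguish the case that $f(\pi_K)\le J$ for some constant gain $K$ from the case that $f^*>n^\kappa J$. This holds even if the zero gain is deadbeat with $T=4$, the entries of $A,B,C_i,F$ lie in $\{0,\pm1\}$, and $Q,W$ are diagonal with diagonal entries in $\{1,n^{\kappa+2}\}$.
\end{theorem}

\begin{proof}
Take $L=n^{\kappa+2}$, which is at least $12N$ because $n\ge3N+1$. The plant \eqref{eq: sat} can be written down in polynomial time. It satisfies
\[
\E\xi_0^2=L,\qquad \E\xi_{t+1}^2=L+\theta^2\,\E|r_t|^2 .
\]

For (i), let $\theta=12$. Lemma \ref{lemma: sat} handles satisfiable formulas. For unsatisfiable ones, Lemma \ref{lemma: unsat} gives $\E\xi_{t+4}^2\ge2\,\E\xi_t^2$ for all $t$.

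For (ii), let $\theta=0$ and $J=c\,nL$. With zero input and no additive noise, the states $\xi$, $g$, $(z,\bar z)$ and $r$ vanish after one, two, three and four steps respectively. So the zero gain is deadbeat with $T=4$. A satisfiable formula gives $f(\pi_K)\le J$ by Lemma \ref{lemma: sat}. For an unsatisfiable formula, every policy has
\[
f(\pi)\ge\gamma^3L\,\E|r_3|^2\ge\gamma^3L^2/72 .
\]
This exceeds $n^\kappa J$ once $n>72c/\gamma^3$, which we can ensure by repeating clauses.
\end{proof}

Both parts apply to every policy class that contains the constant gains. In particular, deciding whether a proper time-invariant linear controller, of order $n$ or of arbitrary order, stabilizes \eqref{eq: state} in mean square is NP-hard.

\section{Failure of Global Convergence of Policy Gradient}\label{section: landscape}

Theorem \ref{thm: np} is an obstruction only if $\mathrm P\ne\mathrm{NP}$. For descent methods, a small version of \eqref{eq: sat} gives an unconditional one. Consider the linear Gaussian controllers of order $\ell\ge0$,
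\[
\hat x_0=0\in\R^\ell,\qquad \hat x_{t+1}=\hat A\hat x_t+\hat Bu_t+\hat Ey_t,\qquad u_t\sim\cN(\hat C\hat x_t+Ky_t,\Sigma),
\]
and regard $f$ as a function of $\mathcal K=(\hat A,\hat B,\hat E,\hat C,K,\Sigma)$ with $\Sigma\succ0$. The \emph{zero controller} $\mathcal K_0$ has $\Sigma=\frac\tau2I$ and all other matrices zero.

The plant has state $(\xi,g^1,g^2,z^1,z^2,r)$. Omitting additive noises, its equations are
\begin{equation}\label{eq: small}
\begin{gathered}
\xi_{t+1}=0,\qquad g^1_{t+1}=u_t^1,\qquad g^2_{t+1}=\xi_t-u_t^1,\qquad z^i_{t+1}=w_t^ig_t^i\quad(i=1,2),\\
r_{t+1}=z_t^1-u_t^2,\qquad y_t^1=\xi_t,\qquad y_t^2=z_t^1+z_t^2 .
\end{gathered}
\end{equation}
For $L\ge1$, take $W=\mathrm{diag}(L^2,1,1,1,1,1)$ and $Q=\mathrm{diag}(1,1,L,1,1,L^2)$. Let $\varphi(k,\sigma)$ be the cost of the memoryless controller with $K=\mathrm{diag}(k_1,k_2)$ and $\Sigma=\mathrm{diag}(\sigma_1,\sigma_2)$.

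\begin{lemma}[Reduction to diagonal gains]\label{lemma: diagonal}
For every order and every $\mathcal K$,
\[
f(\mathcal K)\ge\varphi\big((K_{11},K_{22}),(\Sigma_{11},\Sigma_{22})\big).
\]
\end{lemma}

\begin{lemma}[Bounds on $\varphi$]\label{lemma: phi}
The function $\varphi$ is continuous on $\R^2\times(0,\infty)^2$ and has compact sublevel sets. Let $\sigma^\circ=(\frac\tau2,\frac\tau2)$. For a constant $c'$ depending only on $\gamma$ and $\tau$,
\begin{align*}
\varphi((1,1),\sigma^\circ)&\le c'L^2,& \varphi(k,\sigma)&\ge\gamma L^3/4\quad\ \text{if }k_1\le\tfrac12,\\
\varphi((0,0),\sigma^\circ)&\le c'L^3,& \varphi(k,\sigma)&\ge\gamma^3L^4/8\quad\text{if }k_1=\tfrac12 .
\end{align*}
\end{lemma}

\begin{theorem}[Spurious local minima at every order]\label{thm: landscape}
Fix $\gamma$, $\tau$ and $\kappa>1$, and let $f_1$ be the cost of $\pi_K$ with $K=I$. For all sufficiently large $L$, the plant \eqref{eq: small} has the following properties at every order $\ell\ge0$.

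(i) The cost $f$ has a local minimum of finite value at least $\kappa f_1$.

(ii) Every continuous path from $\mathcal K_0$ to a controller of cost less than $\kappa f_1$ passes through a controller of cost at least $\kappa f(\mathcal K_0)$.
\end{theorem}

\begin{proof}
Take $L\ge8\kappa c'/\gamma^3$. By Lemmas \ref{lemma: diagonal} and \ref{lemma: phi}, we have $f\ge\kappa f_1$ on $\{K_{11}\le\frac12\}$ and $f\ge\kappa f(\mathcal K_0)$ on $\{K_{11}=\frac12\}$. A path as in (ii) starts at $K_{11}=0$ and ends at $K_{11}>\frac12$, so it crosses $\{K_{11}=\frac12\}$. This proves (ii).

By Lemma \ref{lemma: phi}, $\varphi$ attains its minimum over $\{k_1\le\frac12\}$ at some $(\bar k,\bar\sigma)$. The minimum is at most $f(\mathcal K_0)$, so $\bar k_1<\frac12$. Let $\bar{\mathcal K}$ be the controller of order $\ell$ with $K=\mathrm{diag}(\bar k)$, $\Sigma=\mathrm{diag}(\bar\sigma)$ and all other matrices zero. By Lemma \ref{lemma: diagonal}, it minimizes $f$ over the open set $\{K_{11}<\frac12\}$. This proves (i).
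\end{proof}

In particular, no gradient domination inequality holds. A gradient flow started at $\mathcal K_0$, in any metric, stays at least a factor $\kappa$ above the optimum.

All our constructions use state-dependent noise and several inputs. We do not know whether stabilizability is decidable for single-input plants, or for plants in which noise multiplies only the control.

\appendix

\section{Proofs in Section \ref{section: formulation}}

\subsection{Proof of Lemma \ref{lemma: deadbeat}}
\begin{proof}
Write $u_t=K_ty_t+\nu_t$ with independent $\nu_t\sim\cN(0,\frac\tau2I)$. Then
\[
x_{t+1}=\Phi_tx_t+(d_t+BK_te_t+B\nu_t).
\]
When this recursion is expanded, every term containing $T$ or more factors $\Phi_s$ vanishes. So $x_t$ is a sum of at most $T$ terms, each a product of fewer than $T$ matrices $\Phi_s$ and one Gaussian vector. The gains are periodic, so every moment of every factor is bounded uniformly in time. H\"older's inequality bounds $\E|x_t|^k$ uniformly in $t$. The expected stage costs are then bounded, and $f(\pi_K)<\infty$.
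\end{proof}

\subsection{Proof of Lemma \ref{lemma: conditional}}
\begin{proof}
The pair $(x_t,u_t)$ is $\cF_t$-measurable, and $(w_t,d_t,e_{t+1})$ is independent of $\cF_t$. Given $\cF_t$, the state $x_{t+1}$ is therefore Gaussian with covariance $\Gamma_t$, and $y_{t+1}=Fx_{t+1}+e_{t+1}$ with $e_{t+1}$ independent of $x_{t+1}$. Conditioning on $y_{t+1}$ gives a Gaussian law with the stated covariance.

The kernel from which $u_{t+1}$ is drawn is determined by $\cF_t$ and $y_{t+1}$, even if it uses $x_0,\dots,x_t$. Hence $u_{t+1}$ is conditionally independent of $x_{t+1}$. The noise $d_{t+1}$ is independent of all these variables. Conditioning further on $u_{t+1}$ and $d_{t+1}$ thus leaves the law unchanged.
\end{proof}

\section{Proofs in Section \ref{section: undecidable}}

\subsection{Proof of Lemma \ref{lemma: pcp}}
\begin{proof}
For any words $\alpha,\beta$ and $1\le j\le5$,
\[
M_j(1,[\alpha],[\beta])^\top=(1,[\alpha\alpha_j],[\beta\beta_j])^\top,\qquad
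M_6(1,[\alpha],[\beta])^\top=([\alpha]-[\beta])\,v .
\]
The map $\alpha\mapsto[\alpha]$ is injective because the digit $0$ is not used.

Suppose the instance is not solvable. By induction on the number of factors, every product maps $v$ to a nonzero multiple of $(1,[\alpha],[\beta])^\top$, where $\alpha$ and $\beta$ are the concatenations along a common index sequence that begins with $1$. So $\ell^*=\infty$.

If instead $j_1,\dots,j_k$ is a solution, the sequence $j_1,\dots,j_k,6$ has the required properties.
\end{proof}

\subsection{Proof of Lemma \ref{lemma: yes}}
\begin{proof}
Set the additive noises to zero and let the multiplicative noises be arbitrary. Take $j_1,\dots,j_\ell$ from Lemma \ref{lemma: pcp}. Put $j_0=0$, $v_0=v$ and $v_{i+1}=M_{j_i}v_i$. Then $v_0,\dots,v_\ell$ have first coordinate $1$, and $v_{\ell+1}=0$.

Say that $z$ has \emph{type $i$} if $z^{j_i}$ is a multiple of $v_i$ and all other blocks vanish. In that case the multiple is the output $y$. For $0\le i\le\ell$, define a gain $K^{(i)}$ by
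\[
\hat z^{j_i}=y\,v_i,\qquad a^{j_{i+1}}=y\,v_{i+1}\ \ (\text{if }i<\ell),
\]
with all other blocks of $\hat z$ and $a$ equal to zero. From \eqref{eq: plant} we read off three facts.
\begin{itemize}
\item If $u_t=0$, then $g_{t+1}=0$, so $z_{t+2}$ has type $0$.
\item If $z_t$ has type $i<\ell$ and $u_t=K^{(i)}y_t$, then $r_{t+1}=0$ and $z_{t+2}$ has type $i+1$.
\item If $z_t$ has type $\ell$ and $u_t=K^{(\ell)}y_t$, then $g_{t+1}=0$, $r_{t+1}=0$ and $z_{t+2}=0$.
\end{itemize}
Use the gains $0,0,K^{(0)},K^{(0)},\dots,K^{(\ell)},K^{(\ell)}$, repeated with period $P=2\ell+4$. Following the even times gives $z_P=0$. Following the odd times gives $g_P=0$ and $r_P=0$. So $x_P=0$ for every $x_0$. Any $2P$ consecutive steps contain a full period, so the gain sequence is deadbeat.
\end{proof}

\subsection{Proof of Lemma \ref{lemma: theta}}
\begin{proof}
Let $b>0$. A real Gaussian variable $X$ with any mean and with variance at least $\sigma^2$ has density at most $1/(\sigma\sqrt{2\pi})$. Hence
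\begin{equation}\label{eq: small ball}
\mathbb P(|X|<\sigma/b)\le1/b .
\end{equation}

We first treat the last entry in \eqref{eq: theta}. The $z$-block of $\Gamma_t$ is block diagonal, with blocks $I+\Lambda^2g_t^j(g_t^j)^\top$ for $0\le j\le6$. Its second largest eigenvalue is $1+\Lambda^2s_t^2$. Since the output is scalar, Lemma \ref{lemma: conditional} shows that the conditional covariance of $z_{t+1}$ is this matrix minus a term $\chi\chi^\top$ for some vector $\chi$. The span of two leading orthonormal eigenvectors contains a unit vector orthogonal to $\chi$. In that direction the conditional variance is at least
\[
1+\Lambda^2s_t^2\ge\max(1,\Lambda s_t)^2 .
\]
The first $21$ coordinates of $r_{t+2}$ equal $z_{t+1}$ plus a function of $(u_{t+1},d_{t+1})$. So \eqref{eq: small ball} gives
\[
\mathbb P\big(\rho_{t+2}<\max(1,\Lambda s_t)/b\ \big|\ \cF_t\big)\le1/b .
\]

Each of the $14$ variables $|\omega_t^j|^{\pm1}$ exceeds $b$ with conditional probability at most $1/b$, by Markov's inequality or by \eqref{eq: small ball}. Each of $|d_t|$ and $|d_{t+1}|$ exceeds $b$ with conditional probability at most $\sqrt{63}/b\le8/b$. Altogether $\mathbb P(\Theta_t>b\mid\cF_t)\le31/b\le36/b$, and therefore
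\[
\E[\Theta_t^{1/2}\mid\cF_t]=\int_0^\infty\mathbb P(\Theta_t>b^2\mid\cF_t)\,db\le\int_0^\infty\min(1,36/b^2)\,db=12 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lemma: two step}}
\begin{proof}
Write $\Theta=\Theta_t$ and $\rho=\rho_{t+2}$. By \eqref{eq: theta},
\begin{equation}\label{eq: residual}
1\le\Theta\rho,\qquad \Lambda s_t\le\Theta\rho .
\end{equation}
If $j\ne0$, then $s_t\ge|g_t^0|\ge\rho_t$, because $|v|\ge1$. This proves (i).

For (ii), let $r'$ be the last three coordinates of $r_{t+2}$. By \eqref{eq: plant},
\[
h_{t+2}=\rho\,v+r'+\Lambda\sum_{i=0}^6\omega_t^iM_ig_t^i+\delta .
\]
Here $\delta$ is a signed sum of seven blocks of $d_{t+1}$ (six from $g_{t+2}$ and one from $r'$) and of seven blocks of $d_t$, each multiplied by some $M_i$. Thus $|\delta|\le14\mu\Theta\le14\mu\Theta^2\rho$ by \eqref{eq: residual}. Also $|\rho v+r'|\le2\mu\rho$.

Every $g_t^i$ with $i\ne j$ has norm at most $s_t$, and $|\zeta-g_t^j|\le6s_t$. Hence
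\[
\Lambda\Big|\sum_{i=0}^6\omega_t^iM_ig_t^i-\omega_t^jM_j\zeta\Big|\le12\mu\Theta\Lambda s_t\le12\mu\Theta^2\rho .
\]
The three bounds add up to at most $28\mu\Theta^2\rho$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma: growth}}
\begin{proof}
In this proof a subscript $i$ refers to time $t+2i$, and $\omega_i$ denotes the multiplier of the largest block $j_i$ at that time. Put $\eta_i=\Lambda/(58\mu^2\Theta_i^3)$. Since $G_k\le\mu|x_{t+2k}|$, it suffices to prove
\begin{equation}\label{eq: goal}
G_k\ge\rho_0\prod_{i<k}\eta_i .
\end{equation}
We use the bounds $\rho_i\le G_i$ and $|h_i|\le7G_i$ throughout. Call $i$ a \emph{restart} if $j_i=0$.

\textbf{Between restarts.} Let $0\le k_0<k_1\le k$, where $k_0$ is a restart and no index strictly between $k_0$ and $k_1$ is a restart. Define
\[
b_{k_0}=\rho_{k_0}v,\qquad b_{i+1}=\Lambda\omega_iM_{j_i}b_i,\qquad \Pi_i=\prod_{l=k_0}^{i-1}29\mu\Theta_l^2 .
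\]
We claim that
\begin{equation}\label{eq: tracking}
|h_i-b_i|\le\Pi_i\rho_i\qquad(k_0<i\le k_1).
\end{equation}
For $i=k_0+1$ this follows from Lemma \ref{lemma: two step}(ii) with $\zeta=g^0_{k_0}=b_{k_0}$. Suppose it holds for some $i$ with $k_0<i<k_1$. Apply Lemma \ref{lemma: two step}(ii) with $\zeta=h_i$, and then Lemma \ref{lemma: two step}(i), which is available because $j_i\ne0$:
\begin{align*}
|h_{i+1}-b_{i+1}|&\le28\mu\Theta_i^2\rho_{i+1}+\mu\Theta_i\Pi_i\,\Lambda\rho_i\\
&\le(28+\Pi_i)\,\mu\Theta_i^2\rho_{i+1}\le\Pi_{i+1}\rho_{i+1}.
\end{align*}
This proves \eqref{eq: tracking}. Since $\Pi_{k_1}\ge29$, it follows that
\[
|b_{k_1}|\le|h_{k_1}|+\Pi_{k_1}\rho_{k_1}\le2\Pi_{k_1}G_{k_1}.
\]

On the other hand, $M_{j_{k_0}}=I$, so the product $M_{j_{k_1-1}}\cdots M_{j_{k_0}}$ has fewer than $\ell^*$ factors from $M_1,\dots,M_6$. It maps $v$ to a nonzero integer vector, whose norm is at least $1$. As $G_{k_0}=\rho_{k_0}|v|\le\mu\rho_{k_0}$, we get
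\[
|b_{k_1}|\ge\frac{G_{k_0}}{\mu}\prod_{i=k_0}^{k_1-1}\frac{\Lambda}{\Theta_i}.
\]
Comparing the two bounds on $|b_{k_1}|$ yields
\begin{equation}\label{eq: segment}
G_{k_1}\ge\frac{G_{k_0}}{2\mu}\prod_{i=k_0}^{k_1-1}\frac{\Lambda}{29\mu\Theta_i^3}\ge G_{k_0}\prod_{i=k_0}^{k_1-1}\eta_i .
\end{equation}

\textbf{The whole path.} Let $k'$ be the first restart in $\{0,\dots,k-1\}$, or $k'=k$ if there is none. By Lemma \ref{lemma: two step}(i),
\[
G_{k'}\ge\rho_{k'}\ge\rho_0\prod_{i<k'}\frac{\Lambda}{\Theta_i}\ge\rho_0\prod_{i<k'}\eta_i .
\]
If $k'<k$, apply \eqref{eq: segment} from each restart to the next, and from the last restart before $k$ to $k$. This gives \eqref{eq: goal}.
\end{proof}

\section{Proofs in Section \ref{section: np}}

\subsection{Proof of Lemma \ref{lemma: sat}}
\begin{proof}
Fix a selection of one occurrence per clause that contains no conflict. Define $K$ by setting $u^a=y^0$ and $u^{ab}=y^{ab}$ whenever $a$ is selected and these inputs exist. All other inputs are zero.

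First remove the additive and action noises. From time $1$ on, $g^a$ vanishes for every unselected $a$. Consider a conflict $(a,b)$. If $a$ is not selected, then $r^{ab}_{t+1}=z_t^{ab}$. If $a$ is selected, then $b$ is not, and $r^{ab}_{t+1}=-\bar z_t^{ab}$. In both cases $r^{ab}$ is driven by an unselected occurrence, so it vanishes from time $3$ on. Then $\xi$, $g$ and $(z,\bar z)$ vanish from times $4$, $5$ and $6$ on, respectively. So $K$ is deadbeat.

Now let $\theta=0$ and restore the noises. Then $\E\xi_t^2=L$, while every noise term other than the one in $\xi$ has variance $1$ or $\tau/2$. By the same cancellations, each unselected $g_t^a$ is a sum of boundedly many of these terms. So $\E(g_t^a)^2=O(1)$ for unselected $a$, and in turn $\E(r_t^{ab})^2=O(1)$ for every conflict. All other states and all inputs have second moment $O(L)$. The implied constants depend only on $\tau$. Since $m\le n$, each expected stage cost is $O(nL)$, and summing over $t$ completes the proof.
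\end{proof}

\subsection{Proof of Lemma \ref{lemma: unsat}}
\begin{proof}
At time $t+1$, the three states $g$ of clause $i$ sum to $\xi_t+\delta_i$, where $\delta_i\sim\cN(0,3)$. In each clause, select an occurrence with the largest $|g_{t+1}|$. The formula is unsatisfiable, so both members of some conflict are selected. Using $(\xi+\delta)^2\ge\xi^2/2-\delta^2$, we obtain
\[
\sum_{(a,b)}\min\{(g^a_{t+1})^2,(g^b_{t+1})^2\}\ge\frac19\Big(\frac{\xi_t^2}{2}-\sum_{i=1}^N\delta_i^2\Big).
\]

Apply Lemma \ref{lemma: conditional} at time $t+1$. The matrix $\Gamma_{t+1}$ is diagonal, and different outputs involve different states. With $V_1=1+(g_{t+1}^a)^2$ and $V_2=2+(g_{t+1}^b)^2$, the conditional variance of $z_{t+2}^{ab}$ is therefore
\[
\frac{V_1V_2}{V_1+V_2}\ge\frac12\min\{(g^a_{t+1})^2,(g^b_{t+1})^2\}.
\]
The state $r_{t+3}^{ab}$ equals $z_{t+2}^{ab}$ plus a function of $(u_{t+2},d_{t+2})$. Its conditional second moment is thus at least this variance. Summing over conflicts and taking expectations gives
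\[
\E|r_{t+3}|^2\ge\frac{\E\xi_t^2}{36}-\frac N6\ge\frac{\E\xi_t^2}{72},
\]
where the last step uses $\E\xi_t^2\ge L\ge12N$.
\end{proof}

\section{Proofs in Section \ref{section: landscape}}

\subsection{Proof of Lemma \ref{lemma: diagonal}}
\begin{proof}
Write $u_t=\hat C\hat x_t+Ky_t+\nu_t$, and put $k_i=K_{ii}$, $\sigma_i=\Sigma_{ii}$ and $Z_{i,t}=\E(z_t^i)^2$. Let $\cF_{-1}$ be trivial. Given $\cF_{t-1}$, the vector $\hat x_t$ is known, while $\xi_t,z_t^1,z_t^2,e_t^1,e_t^2,\nu_t$ are independent and centered. Their contributions to second moments therefore add. Dropping those of $\hat C$, $K_{12}$ and $K_{21}$ gives
\begin{equation}\label{eq: moments}
\begin{aligned}
\E(u_t^1)^2&\ge k_1^2(L^2+1)+\sigma_1,\\
\E(u_t^2)^2&\ge k_2^2(Z_{1,t}+Z_{2,t}+1)+\sigma_2,\\
\E(g_{t+1}^1)^2&\ge1+k_1^2(L^2+1)+\sigma_1,\\
\E(g_{t+1}^2)^2&\ge1+(1-k_1)^2L^2+k_1^2+\sigma_1,\\
Z_{i,t+1}&=1+\E(g_t^i)^2,\\
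\E r_{t+1}^2&\ge1+(1-k_2)^2Z_{1,t}+k_2^2(Z_{2,t}+1)+\sigma_2 .
\end{aligned}
\end{equation}
All of these are equalities for the diagonal memoryless controller, and the right-hand sides are nondecreasing in the moments they contain. That controller thus has no larger second moment in any coordinate of $x_t$ or $u_t$. The matrix $Q$ is diagonal, and
\[
\E\mathcal R(\pi_t)=\E|u_t|^2-\tfrac\tau2\log\det\Sigma+\text{const}.
\]
Since $\det\Sigma\le\sigma_1\sigma_2$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lemma: phi}}
\begin{proof}
By the equality case of \eqref{eq: moments}, the second moments are polynomials in $(k,\sigma)$ and do not depend on $t$ for $t\ge3$. So $\varphi$ is continuous. Keeping only the term $\E\mathcal R(\pi_0)$ in \eqref{eq: cost} gives
\[
\varphi(k,\sigma)\ge|k|^2+\sum_{i=1}^2\big(\sigma_i-\tfrac\tau2\log\sigma_i\big)+\text{const},
\]
so the sublevel sets are compact.

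Take $\sigma=\sigma^\circ$. For $k=(1,1)$, the states $g^2,z^2,r$ have second moment $O(1)$, and all other states and inputs have second moment $O(L^2)$. Hence $\varphi=O(L^2)$. For $k=(0,0)$, the same holds with $g^1,z^1,r$ in place of $g^2,z^2,r$. The weight $L$ on $g^2$ then gives $\varphi=O(L^3)$.

Now let $\sigma$ be arbitrary. If $k_1\le\frac12$, then $\E(g_1^2)^2\ge L^2/4$, so $\varphi\ge\gamma L^3/4$. If $k_1=\frac12$, then $Z_{1,2}$ and $Z_{2,2}$ are both at least $L^2/4$. Therefore
\[
\E r_3^2\ge\frac{L^2}{4}\big((1-k_2)^2+k_2^2\big)\ge\frac{L^2}{8},
\]
and $\varphi\ge\gamma^3L^4/8$.
\end{proof}

\end{document}
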